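\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\FF}{\mathcal F}
\newcommand{\bB}{\mathbf B}
\newcommand{\risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\operatorname{pen}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{{\sc Adaptive estimation of time-dependent multivariate functions: a short proof and its exact range}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wavelet block-thresholding estimator that Bigot and Sapatinas proposed for a function of time and space observed in Gaussian white noise of small level $\epsilon$. Their main theorem bounds its $L^2$-risk by $C\epsilon^{4s/(2s+d+1)}$ over a scale of Besov-type balls. We derive this bound from H\"older's inequality with two free exponents, without splitting the resolution levels into zones. The theorem as stated is false on part of its parameter range. Our proof covers every parameter value for which it is true, and we give counterexamples for all the others. The same argument shows that a penalized estimator attains the rate adaptively on the whole stated range, apart from one choice of $(s_1,s_2,p_1,p_2)$ for which no estimator does.
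\end{abstract}

\noindent\emph{Keywords:} Adaptive estimation; Anisotropic smoothness; Block thresholding; H\"older's inequality; Minimax rates; Oracle inequalities.

\noindent\emph{AMS classifications:} Primary 62G05, 62G20; Secondary 62C20, 42C40.

\section{Introduction}

Thresholding wavelet coefficients in blocks removes the logarithmic factor that term-by-term thresholding loses over many smoothness classes (see \cite{HKP,Cai} in one dimension and \cite{CFS} in several). When the smoothness depends on the direction, it is natural to threshold in a tensor-product basis with separate scale parameters (see \cite{NvS,ACF}).

\medskip
Following \cite{CKL}, Bigot and Sapatinas \cite{BS} considered the model
\begin{equation}\label{model}
dY(t,x)=f(t,x)\,dt\,dx+\epsilon\,dW(t,x),\qquad t\in T=[0,1],\quad x\in\XX=[0,1]^d,
\end{equation}
where $W$ is Gaussian white noise. The function $f$ has Besov parameters $(s_1,p_1,q_1)$ in space and $(s_2,p_2,q_2)$ in time. Put
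\begin{equation}\label{param}
\pi_i=\frac1{p_i}-\frac12,\qquad
\beta=\frac d{s_1}+\frac1{s_2}=\frac{d+1}{s},\qquad
\gamma=\frac4{2+\beta}=\frac{4s}{2s+d+1},\qquad
\kappa=\frac{d\pi_1}{s_1}+\frac{\pi_2}{s_2}.
\end{equation}
Their main result, Theorem 3 of \cite{BS}, states that a block-thresholding estimator with any threshold constant $\delta>2(2\sqrt2+1)$ has risk $O(\epsilon^\gamma)$. It lists two cases for each $i=1,2$: either $p_i,q_i\ge2$, or $p_i,q_i<2$ together with the corresponding inequality in
\begin{equation}\tag{H}\label{H}
s_1\ge d/p_1\ \text{ if }p_1<2,\qquad s_2\ge 1/p_2\ \text{ if }p_2<2.
\end{equation}

\medskip
That statement cannot be proved as it stands, because it is false. Within its hypotheses, the bound holds for all the balls considered if and only if the following two conditions are met:
\begin{gather}
\kappa<0\quad\text{or}\quad p_1=p_2=2,\tag{P}\label{P}\\
h(\delta):=\delta^2-1-2\log\delta\ \ge\ 2d+\gamma.\tag{T}\label{T}
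\end{gather}
Condition \eqref{P} holds whenever $p_1,p_2\ge2$, and also in mixed cases where one index is below $2$. Since $h(2(2\sqrt2+1))=53.55\ldots$, condition \eqref{T} is automatic for $d\le25$. Two steps of the proof in \cite{BS} fail. The term $\Delta_{2,1}$ there is bounded as if its cut-off levels were defined by $s_1,s_2$, although they are defined by smaller indices when some $p_i<2$. The bound for $\Delta_1$ overlooks that the number of coefficients grows with $d$.

\medskip
Our first aim is a short proof of the bound under \eqref{H}, \eqref{P} and \eqref{T}, for all $q_1,q_2$ (Theorem~\ref{th:main}). An oracle inequality reduces the problem to bounding a deterministic ideal risk. H\"older's inequality bounds the ideal risk at each pair of levels, for all exponents $(a,b)$ in an open set. One choice of $(a,b)$ gives $\epsilon^\gamma$ at every pair of levels, and nearby choices give geometric decay in every direction. This replaces the six-term decomposition of the risk in \cite{BS}, its further partition of the levels, and its use of concentration for Gaussian processes.

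Our second aim is to account for the rest of the stated range. The same bound on the ideal risk, with blocks of length one, gives an adaptive estimator with risk $O(\epsilon^\gamma)$ under \eqref{H} alone (Theorem~\ref{th:pen}). The only exception is $p_1=p_2=1$, $s_1=d$, $s_2=1$, where no estimator has this rate (Theorem~\ref{th:lower}). Theorem~\ref{th:sharp} shows that \eqref{P} and \eqref{T} are necessary for the estimator of \cite{BS}.

\medskip
Several ingredients are borrowed. The comparison with an ideal risk is due to Donoho and Johnstone \cite{DJ}, and for blocks to Cai \cite{Cai}. Lemma~\ref{lem:block} is a variant of Cai's inequality, and the function $h$ and the logarithmic factor for $p<2$ both appear in his one-dimensional results. The closest anisotropic results are \cite{NvS,KLP}, which adapt up to logarithmic factors, and \cite{Akakpo}, which avoids them in density estimation with a single integrability index. The penalized estimator and its oracle inequality follow Birg\'e and Massart \cite{BM} (see also \cite{LMR}). Perturbing two exponents to gain summability is a familiar device of harmonic analysis, used for instance in \cite{KT}. What we add is its use on the ideal risk in Proposition~\ref{prop}, and the resulting exact range.

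\medskip
Sections~\ref{sec:wav} and \ref{sec:smooth} fix the bases and the function classes. Section~\ref{sec:lower} gives lower bounds. Section~\ref{sec:upper} treats the two estimators, and Section~\ref{sec:concl} concludes. Section~\ref{sec:app} (Appendix) proves two elementary lemmas. The complete proof of the main theorem consists of Sections~\ref{sec:ideal} and \ref{sec:main} and these two lemmas.

\section{Wavelets and Besov norms}\label{sec:wav}

As in \cite{BS}, let $(\psi_\lambda)$ and $(\tilde\psi_{m,\ell})$ be periodized, compactly supported, orthonormal wavelet bases of $L^2(\XX)$ and $L^2(T)$. The levels $j=|\lambda|$ and $m$ start at $-1$, which denotes the scaling function. Level $j$ has between $2^{jd}$ and $2^{(j+1)d}$ indices $\lambda$, and level $m$ has $\lceil2^m\rceil$ indices $\ell$. Beyond this we use only the following consequences of boundedness and compact support:
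\begin{equation}\label{wav}
\int_T|\tilde\psi_{m,\ell}|\le C2^{-m/2},\qquad \sup_{t\in T}\sum_\ell|\tilde\psi_{m,\ell}(t)|\le C2^{m/2}.
\end{equation}

For $f\in L^2(T\times\XX)$ put $\alpha_\lambda(t)=\langle f(t,\cdot),\psi_\lambda\rangle$ and $\theta_{\lambda,m,\ell}=\langle\alpha_\lambda,\tilde\psi_{m,\ell}\rangle$. The coefficients at level $(j,m)$ form a matrix with \emph{rows} $\theta_{\lambda,m}=(\theta_{\lambda,m,\ell})_\ell$, $|\lambda|=j$. We write $\|\cdot\|_p$ for the $\ell^p$-norm, and $\|\cdot\|$ for the $\ell^2$- or $L^2$-norm. For $s_i>0$ and $1\le p_i,q_i\le\infty$, the Besov norms in space and in time are
\begin{align*}
N_1(f)&=\sup_{t\in T}\Big\|\Big(2^{j(s_1-d\pi_1)}\big\|(\alpha_\lambda(t))_{|\lambda|=j}\big\|_{p_1}\Big)_{j\ge-1}\Big\|_{q_1},\\
\nu_\lambda(f)&=\Big\|\Big(2^{m(s_2-\pi_2)}\|\theta_{\lambda,m}\|_{p_2}\Big)_{m\ge-1}\Big\|_{q_2}.
\end{align*}
We also set $N_2(f)=(\sum_\lambda\nu_\lambda(f)^2)^{1/2}$.

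\section{Smoothness assumptions}\label{sec:smooth}

\begin{definition}
Let $A_1,A_2>0$. Positive radii $(A_\lambda)$ are \emph{admissible} if $\sum_\lambda A_\lambda^2\le A_2^2$. For such radii, put
\[
\bB=\{f:N_1(f)\le A_1,\ \nu_\lambda(f)\le A_\lambda\text{ for all }\lambda\},\qquad
\FF=\{f:N_1(f)\le A_1,\ N_2(f)\le A_2\}.
\]
\end{definition}

The set $\bB$ is the ball $\bB^{s_1,s_2}_{p,q}(A_1,A_2)$ of \cite{BS}. Every such ball lies in $\FF$, and we prove our upper bounds on $\FF$. The risk of an estimator is $R(\hat f,f)=\EE\|\hat f-f\|^2$, and the minimax risk over a class $\mathcal G$ is $\risk_\epsilon(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}R(\hat f,f)$.

We assume \eqref{H} throughout. Write $\kappa=\kappa_1+\kappa_2$ for the two terms in \eqref{param}. Then $\kappa_i\le0$ if $p_i\ge2$, and $\kappa_i\le p_i\pi_i=1-p_i/2\le1/2$ if $p_i<2$. Hence $\kappa\le1$, with equality only for $p_1=p_2=1$, $s_1=d$, $s_2=1$. Moreover,
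\begin{equation}\label{kappa}
\kappa_1+(\kappa_2)_+<1\quad\text{whenever }\kappa<1.
\end{equation}
Define $\rho$ and the real numbers $J,M$ by
\begin{equation}\label{JM}
\rho^2=\epsilon^\gamma,\qquad 2^{-Js_1}=2^{-Ms_2}=\rho,\qquad\text{so that}\quad\epsilon^22^{Jd+M}=\rho^2 .
\end{equation}
The noise level $\epsilon$ is always taken small enough. Positive constants $c,C$, and those implied by $\asymp$, depend only on the bases, on the parameters of $\FF$ and on $\delta$.

\section{Minimax lower bounds for the $L^2$-risk}\label{sec:lower}

Theorem 1 of \cite{BS} assumes $A_\lambda\ge A2^{-d(|\lambda|+1)/2}$ for some $A>0$. This forces $\sum_\lambda A_\lambda^2=\infty$, so no admissible radii satisfy it. Part (i) below, which uses the same hypercube method, takes its place.

\begin{theo}\label{th:lower}
{\rm(i)} $\risk_\epsilon(\FF)\ge c\,\epsilon^\gamma$.

{\rm(ii)} If $\kappa=1$, there are admissible radii for which $\limsup_{\epsilon\to0}\epsilon^{-\gamma}\risk_\epsilon(\bB)=\infty$.
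\end{theo}

\begin{proof}
For $j,m\ge0$, select $2^{jd}$ indices $\lambda$ of level $j$. Let $w$ be a $2^{jd}\times2^m$ matrix with entries in $\{0,\pm1\}$ such that, in each row and each column, a fraction $1/k$ of the entries is non-zero. Put
\begin{equation}\label{test}
g=\mu\sum_{\lambda,\ell}w_{\lambda,\ell}\,\psi_\lambda\tilde\psi_{m,\ell},\qquad r^2=\|g\|^2=\mu^22^{jd+m}/k .
\end{equation}
Each column of $w$ has $\ell^{p_1}$-norm $(2^{jd}/k)^{1/p_1}$, and each row has $\ell^{p_2}$-norm $(2^m/k)^{1/p_2}$. The triangle inequality over the columns and \eqref{wav} therefore give
\begin{equation}\label{testnorm}
N_1(g)\le Cr\,2^{js_1}k^{-\pi_1},\qquad N_2(g)=r\,2^{ms_2}k^{-\pi_2}.
\end{equation}

(i) Take $k=1$, $j=\lfloor J\rfloor$, $m=\lfloor M\rfloor$ and $\mu=c\epsilon$. For small $c$, every sign matrix gives $g\in\FF$. Under independent uniform signs, any estimator gets each sign wrong with probability at least $\PP(\mathcal N(0,1)>c)$, and each wrong sign costs at least $\mu^2$. The Bayes risk is thus at least a constant times $r^2\asymp\epsilon^\gamma$.

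(ii) Here $\gamma=1$. For $i\ge1$ take $j=16^i$, $m=jd$, $k=2^m$ and $\mu=c2^{-i}/k$, and let $w$ range over the permutation matrices. Then $N_1(g)\le Cc2^{-i}$ and $N_2(g)=c2^{-i}$, and $\nu_\lambda(g)$ does not depend on the permutation. For small $c$, one admissible family of radii therefore puts all these functions, for all $i$, in $\bB$.

At most $\binom k{k/2}(k/2)!=k!/(k/2)!$ permutations agree with a given one in $k/2$ or more places. A greedy choice thus yields $Q=(k/2)!$ functions whose pairwise squared distances lie in $[k\mu^2,2k\mu^2]$. Choose $\epsilon$ so that $k\mu^2/\epsilon^2=\frac14\log Q$. Fano's inequality says that, among $Q$ laws with pairwise Kullback--Leibler divergences at most $\Delta$, every test has maximal error probability at least $1-(\Delta+\log2)/\log Q$. With $\Delta=\frac14\log Q$ this is at least $1/2$, so $\risk_\epsilon(\bB)\ge k\mu^2/8$. Finally, $\mu\asymp\epsilon\sqrt{\log k}\asymp4^i\epsilon$, so $k\mu^2=c2^{-i}\mu\asymp2^i\epsilon$, and $\epsilon\to0$ as $i\to\infty$.
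\end{proof}

\section{Minimax upper bounds for the $L^2$-risk}\label{sec:upper}

\subsection{The sequence space model}

Model \eqref{model} is equivalent to observing $y_{\lambda,m,\ell}=\theta_{\lambda,m,\ell}+\epsilon z_{\lambda,m,\ell}$, with independent standard Gaussian $z_{\lambda,m,\ell}$. Given an integer $L\ge1$, cut each row into consecutive blocks $B$ of length $L$, the last of which may be shorter. We write $\theta_B,y_B,z_B$ for the restrictions to $B$.

The estimator $\hat f^{\,nl}$ of \cite{BS} takes $L=L_\epsilon=1+\lfloor\log\epsilon^{-2}\rfloor$ and sets
\[
\hat\theta_B=y_B\,\one\{\|y_B\|^2\ge\delta^2\epsilon^2L\}
\]
at the levels $j\le j_1$, $m\le m_2$. It estimates all other coefficients by zero. Here $2^{j_1+1}=2^{m_2+1}$ is $\epsilon^{-2}$ rounded down to a power of two. (This rounding, and the shorter last block, are left implicit in \cite{BS}.)

\subsection{The ideal risk}\label{sec:ideal}

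Put
\[
S_{j,m}(L)=\sum_{B\text{ at level }(j,m)}\min(\|\theta_B\|^2,L\epsilon^2),\qquad D_{j,m}=|j-J|+|m-M|.
\]

\begin{prop}\label{prop}
Suppose that \eqref{P} holds, or that $L=1$ and $\kappa<1$. There is $\eta\in(0,1/2]$, independent of $L$ and $\epsilon$, such that for all $f\in\FF$ and $j,m\ge-1$,
\[
S_{j,m}(L)\le C\epsilon^\gamma\,(1+L2^{-m})\,2^{-\eta D_{j,m}} .
\]
\end{prop}

\begin{proof}
Consider exponents $a,b>0$ such that
\begin{equation}\label{ab}
a+b\le2,\qquad\frac a{p_1}+\frac b{\min(p_2,2)}\le1,\qquad\text{and, unless $L=1$,}\quad a\pi_1+b\pi_2\le0 .
\end{equation}
They hold in a neighbourhood of $(a_0,b_0)=\frac\gamma2(d/s_1,1/s_2)$. Indeed, at that point the three left-hand sides equal $2-\gamma$, $1-\frac\gamma2(1-\kappa_1-(\kappa_2)_+)$ and $\gamma\kappa/2$. The inequalities are therefore strict by \eqref{kappa} and \eqref{P}, except that the third is an identity when $p_1=p_2=2$.

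Define $p$ by $(a+b)/p=a/p_1+b/p_2$, and let $\sigma=1-(a+b)/p\in[0,1]$. Either $p\ge2$ or $L=1$, so $\|\theta_B\|\le L^{1/2-1/p}\|\theta_B\|_p$. By H\"older's inequality within a block,
\begin{equation}\label{oneblock}
\min(\|\theta_B\|^2,L\epsilon^2)\le(L\epsilon^2)^{1-(a+b)/2}\|\theta_B\|^{a+b}
\le\epsilon^{2-a-b}L^\sigma\|\theta_B\|_{p_1}^a\|\theta_B\|_{p_2}^b .
\end{equation}
Let $U=(\|\theta_{\lambda,m}\|_{p_1})_{|\lambda|=j}$ and $V=(\|\theta_{\lambda,m}\|_{p_2})_{|\lambda|=j}$. Apply H\"older's inequality over the at most $(2^m+L)/L$ blocks of a row, then over the rows, and use Lemma~\ref{lem:approx}(i):
\begin{align*}
S_{j,m}(L)&\le\epsilon^{2-a-b}(2^m+L)^\sigma\sum_{|\lambda|=j}U_\lambda^aV_\lambda^b\\
&\le C\epsilon^{2-a-b}(1+L2^{-m})\,2^{m\sigma}\,2^{jd(1-a/p_1-b/2)}\,\|U\|_{p_1}^a\|V\|_2^b\\
&\le C(1+L2^{-m})\,\big(\epsilon^22^{jd+m}\big)^{1-(a+b)/2}\,2^{-ajs_1}\,2^{-bms_2}.
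\end{align*}
By \eqref{JM}, the last line equals $C(1+L2^{-m})\,\rho^2\,2^{\xi(j-J)+\zeta(m-M)}$, where
\[
\xi=d\Big(1-\frac{a+b}2\Big)-as_1,\qquad\zeta=1-\frac{a+b}2-bs_2 .
\]
The affine map $(a,b)\mapsto(\xi,\zeta)$ vanishes at $(a_0,b_0)$ and has determinant $s_1s_2+(s_1+ds_2)/2>0$. For small $\eta$, each of the four points $(\pm\eta,\pm\eta)$ is therefore the image of a pair satisfying \eqref{ab}. Choose the signs opposite to those of $j-J$ and $m-M$.
\end{proof}

\subsection{Adaptive estimation by block thresholding}\label{sec:main}

We can now prove the main theorem.

\begin{theo}\label{th:main}
Assume \eqref{H} and \eqref{P}, let $1\le q_1,q_2\le\infty$, and let $\delta>2$ satisfy \eqref{T}. Then
\[
\sup_{f\in\FF}R(\hat f^{\,nl},f)\le C\,\epsilon^{\frac{4s}{2s+d+1}}
\]
for all sufficiently small $\epsilon$. In particular, this holds on every ball $\bB$.
\end{theo}

\begin{proof}
Let $L=L_\epsilon$, so that $e^{-L/2}\le\epsilon$. The estimator tests at most $C\epsilon^{-2d-2}/L$ blocks. Apply Lemma~\ref{lem:block} to each of them, and Lemma~\ref{lem:approx}(ii) to the remaining coefficients:
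\begin{equation}\label{oracle}
R(\hat f^{\,nl},f)\le C\sum_{j,m}S_{j,m}(L)+C\epsilon^{h(\delta)-2d}+C\epsilon^\gamma .
\end{equation}
The middle term is at most $C\epsilon^\gamma$ by \eqref{T}. Since $2^{-m}2^{-\eta|m-M|}\le2^{-\eta M}2^{-(1-\eta)m}$, Proposition~\ref{prop} bounds the sum by $C\epsilon^\gamma(1+L2^{-\eta M})$. Finally, $L2^{-\eta M}\to0$, because $2^{-M}$ is a positive power of $\epsilon$.
\end{proof}

Since $h(\delta)\ge(\delta-1)^2$, the choice $\delta=1+\sqrt{2d+2}$ satisfies \eqref{T} whatever the smoothness.

\begin{remark}
For $p_1,p_2\ge2$, even Proposition~\ref{prop} can be skipped. In \eqref{oracle}, the levels $j\le J$, $m\le M$ contain at most $C2^{Jd+M}/L$ blocks, each contributing at most $L\epsilon^2$. The other levels have total energy at most $C\rho^2$ by \eqref{tail}. Both contributions are $O(\epsilon^\gamma)$ by \eqref{JM}.
\end{remark}

\begin{remark}\label{rem:log}
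For $0<\kappa<1$, the same proof gives $\sup_{\FF}R(\hat f^{\,nl},f)\le C(\epsilon^2L_\epsilon^\kappa)^{\gamma/2}$ under \eqref{T}. Indeed, $p<2$ near $(a_0,b_0)$, so we use $\|\theta_B\|\le\|\theta_B\|_p$ in \eqref{oneblock}, at the cost of a factor $L^{a\pi_1+b\pi_2}$. This factor is absorbed on replacing \eqref{JM} by $\rho^{2+\beta}=\epsilon^2L^\kappa$ and $2^{-Js_1}L^{\pi_1}=2^{-Ms_2}L^{\pi_2}=\rho$, for which $\epsilon^22^{Jd+M}=\rho^2$ still holds. The proof of Theorem~\ref{th:sharp} shows that this order is exact on $\FF$.
\end{remark}

\subsection{Adaptive estimation over the whole range}

A different choice of the coefficients to keep removes condition \eqref{P}. At each level $(j,m)$ with $j\le j_1$ and $m\le m_2$, list the observations as a vector $y\in\RR^n$. Choose $\hat I\subset\{1,\dots,n\}$ to maximize
\[
\|y_I\|^2-\epsilon^2\pen(I),\qquad\text{where}\quad\pen(I)=20|I|\log(en/|I|),\quad\pen(\emptyset)=0 .
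\]
This requires only a sort of the $|y_i|$. Let $\hat f^{\,pen}$ keep the observations in these sets and estimate all other coefficients by zero. It does not depend on the parameters of $\FF$.

\begin{theo}\label{th:pen}
Assume \eqref{H} and $\kappa<1$, and let $1\le q_1,q_2\le\infty$. Then, for all sufficiently small $\epsilon$,
\[
\sup_{f\in\FF}R(\hat f^{\,pen},f)\le C\,\epsilon^{\frac{4s}{2s+d+1}} .
\]
\end{theo}

\begin{proof}
Fix a level and let $I=\{i:|\theta_i|>\epsilon\}$, so that $\|\theta_{I^c}\|^2+\epsilon^2|I|=S_{j,m}(1)$. The definition of $\hat I$ gives
\[
\|y_{I\setminus\hat I}\|^2\le\|y_{\hat I\setminus I}\|^2+\epsilon^2\big(\pen(I)-\pen(\hat I)\big).
\]
Using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ twice, we bound the loss at this level by
\[
\|\theta_{\hat I^c}\|^2+\epsilon^2\|z_{\hat I}\|^2\le5\|\theta_{I^c}\|^2+2\epsilon^2\big(\|z_I\|^2+\pen(I)\big)+\epsilon^2\big(5\|z_{\hat I}\|^2-2\pen(\hat I)\big).
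\]
Since $x\le20e^{x/20}$, $\EE e^{z_i^2/4}=\sqrt2$ and $\binom nk\le(en/k)^k$, the last bracket has expectation at most
\[
20\sum_{I'\subset\{1,\dots,n\}}2^{|I'|/2}e^{-\pen(I')/10}\le20\sum_{k\ge0}(\sqrt2/e)^k<\infty .
\]
For any $u\ge1$, the inequality $\log(ex)\le x$ gives $\pen(I)\le20(u|I|+ne^{-u})$. The risk at this level is thus at most $C(uS_{j,m}(1)+n\epsilon^2e^{-u}+\epsilon^2)$.

Write $D=D_{j,m}$ and take $u=1+dD$. By \eqref{JM}, $n\epsilon^2\le C\epsilon^\gamma2^{dD}$, so Proposition~\ref{prop} bounds this risk by
\[
C\epsilon^\gamma\big((1+dD)2^{-\eta D}+(2/e)^{dD}\big)+C\epsilon^2 .
\]
Sum over the $O(\log^2\epsilon)$ levels, recall that $\gamma<2$, and add the bound of Lemma~\ref{lem:approx}(ii).
\end{proof}

\subsection{Necessity of the two conditions}

The next statement shows that Theorem~\ref{th:main} omits no true case of Theorem 3 of \cite{BS}. The proviso on $q_1$ holds in both cases listed there.

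\begin{theo}\label{th:sharp}
Assume \eqref{H} and let $\delta\ge3$.

{\rm(i)} If \eqref{T} fails, then $\epsilon^{-\gamma}R(\hat f^{\,nl},0)\to\infty$.

{\rm(ii)} If \eqref{P} fails, and either $q_1\ge2$ or $p_1<2$, then there are admissible radii for which
\[
\limsup_{\epsilon\to0}\ \epsilon^{-\gamma}\sup_{f\in\bB}R(\hat f^{\,nl},f)=\infty .
\]
\end{theo}

\begin{proof}
Let $L=L_\epsilon$.

(i) At $f=0$, each of at least $c\epsilon^{-2d-2}/L$ full blocks has risk at least $\delta^2L\epsilon^2\,\PP(\chi^2_L\ge\delta^2L)$. By Cram\'er's theorem, $L^{-1}\log\PP(\chi^2_L\ge\delta^2L)\to-h(\delta)/2$. Hence $R(\hat f^{\,nl},0)\ge\epsilon^{h(\delta)-2d+o(1)}$.

(ii) Call $f$ \emph{faint} if $\|\theta_B\|^2\le L\epsilon^2$ for every block. A block of a faint function is kept only if $\|z_B\|^2\ge4L$, which has probability at most $1/4$. Thus $R(\hat f^{\,nl},f)\ge\|f\|^2/2$.

It suffices to find $\epsilon_i\to0$ and functions $g_i\in\FF$, faint for $\epsilon_i$, with $\|g_i\|^2\ge8^i\epsilon_i^\gamma$, $i\ge1$. Indeed, the functions $f_i=2^{-i}g_i$ are then faint and have risk at least $2^{i-1}\epsilon_i^\gamma$. Since $\sum_iN_2(f_i)^2\le A_2^2/3$, one admissible family of radii puts them all in $\bB$.

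Fix an integer $K\ge1$, and let $k\le L$ be a power of two. Put $\omega=d/(s_1q_1)+1/(2s_2)$ and $r^{2+\beta}=\epsilon^2k^\kappa K^{-\omega}$. Let $j,m$ be the largest integers with
\[
r2^{js_1}k^{-\pi_1}\le K^{-1/q_1},\qquad r2^{ms_2}k^{-\pi_2}\le K^{-1/2}.
\]
Then $2^{jd+m}\asymp r^2/\epsilon^2$, and $2^{jd},2^m\ge L$ for small $\epsilon$. Number the selected rows $0,\dots,2^{jd}-1$. Take the function \eqref{test} of norm $r$ with $w_{\lambda,\ell}=\one\{\lambda\equiv\ell\bmod k\}$. It has $\mu^2\asymp k\epsilon^2$, so each block has energy at most $\mu^2\lceil L/k\rceil\le CL\epsilon^2$. By \eqref{testnorm}, $N_1\le CK^{-1/q_1}$ and $N_2\le K^{-1/2}$. These constants do not depend on $k$ or $K$.

If $\kappa>0$, take $K=1$ and $L/2<k\le L$. A fixed multiple of this function is faint, lies in $\FF$, and has squared norm of order $\epsilon^\gamma L^{\kappa\gamma/2}$, as required.

If $\kappa=0$, then $\pi_1\ne0$ because \eqref{P} fails, and $r$ does not depend on $k$. Fix an integer $P\ge s_1/|\pi_1|$ and add the $K$ functions with $k=2^P,2^{2P},\dots,2^{KP}$. Their levels $j$ are distinct, so a fixed multiple of the sum is faint and lies in $\FF$. Its squared norm is of order $Kr^2=\epsilon^\gamma K^{1-\omega\gamma/2}$. The exponent of $K$ is positive exactly when $(d/s_1)(1/q_1-1/2)<1$. This is clear if $q_1\ge2$, and follows from $d/s_1\le p_1$ if $p_1<2$. As $K$ is arbitrary, the proof is complete.
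\end{proof}

For example, take $d=1$, $s_1=s_2=2$ and $p_i=q_i=1$, which Theorem 3 of \cite{BS} allows. The maximal risk of $\hat f^{\,nl}$ over $\FF$ is then of order $\epsilon^{4/3}(\log\epsilon^{-1})^{1/3}$, whereas that of $\hat f^{\,pen}$ is of order $\epsilon^{4/3}$.

\section{Concluding remarks}\label{sec:concl}

One bound on the ideal risk, Proposition~\ref{prop}, gives the rate announced in \cite{BS} wherever it holds. For the original estimator, this means under \eqref{P} and \eqref{T}. For the penalized estimator, it means on the whole range \eqref{H} with $\kappa<1$. In both cases the rate is minimax over $\FF$, by Theorem~\ref{th:lower}(i). Two questions are left aside.

\medskip\noindent
[{\tt Boundary cases}] We have not determined the exact excess factor for $\hat f^{\,nl}$ when $\kappa=0$ and \eqref{P} fails, nor the exact minimax rate when $\kappa=1$.

\medskip\noindent
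[{\tt Fixed radii}] The minimax rate over a single ball $\bB$ depends on the decay of $(A_\lambda)$. We do not claim that it equals $\epsilon^\gamma$.

\section{Appendix}\label{sec:app}

\subsection{Bounds on the wavelet coefficients}

\begin{lemma}\label{lem:approx}
Assume \eqref{H} and let $f\in\FF$.

{\rm(i)} At level $(j,m)$, the vectors $U=(\|\theta_{\lambda,m}\|_{p_1})_{|\lambda|=j}$ and $V=(\|\theta_{\lambda,m}\|_{p_2})_{|\lambda|=j}$ satisfy
\[
\|U\|_{p_1}\le C2^{-j(s_1-d\pi_1)+m\pi_1},\qquad\|V\|_2\le A_22^{-m(s_2-\pi_2)} .
\]

{\rm(ii)} The sum of the squared coefficients with $j>j_1$ or $m>m_2$ is at most $C\epsilon^\gamma$.
\end{lemma}

\begin{proof}
(i) The bound on $V$ follows from the definition of $N_2$. By Minkowski's inequality and \eqref{wav}, each column satisfies
\[
\big\|(\theta_{\lambda,m,\ell})_{|\lambda|=j}\big\|_{p_1}\le\int_T\big\|(\alpha_\lambda(t))_{|\lambda|=j}\big\|_{p_1}|\tilde\psi_{m,\ell}(t)|\,dt\le C2^{-j(s_1-d\pi_1)-m/2}.
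\]
There are $\lceil2^m\rceil$ columns, and $\|U\|_{p_1}$ is the $\ell^{p_1}$-norm of the whole matrix.

(ii) Put $s_1'=s_1-d(\pi_1)_+$ and $s_2'=s_2-(\pi_2)_+$. By \eqref{H}, $s_i'\ge\min(s_i,1/2)\ge\gamma/4$. Since $\|v\|\le n^{(1/2-1/p)_+}\|v\|_p$ on $\RR^n$, we have
\[
\sum_{|\lambda|=j}\alpha_\lambda(t)^2\le C2^{-2js_1'},\qquad\sum_\lambda\|\theta_{\lambda,m}\|^2\le C2^{-2ms_2'}.
\]
Integrate the first bound over $t$, use Parseval's identity, and sum the geometric series. For any $J',M'\ge0$ this gives
\begin{equation}\label{tail}
\sum_{|\lambda|>J'\text{ or }m>M'}\|\theta_{\lambda,m}\|^2\le C\big(2^{-2J's_1'}+2^{-2M's_2'}\big).
\end{equation}
Now take $J'=j_1$ and $M'=m_2$, for which $2^{J'}=2^{M'}\asymp\epsilon^{-2}$.
\end{proof}

\subsection{An oracle inequality for one block}

\begin{lemma}\label{lem:block}
Let $\delta>2$ and $y=\theta+\epsilon z$, where $z$ is standard Gaussian in $\RR^n$ and $n\le L$. Let $\hat\theta=y\,\one\{\|y\|^2\ge\delta^2\epsilon^2L\}$. Then, with $C$ depending only on $\delta$,
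\[
\EE\|\hat\theta-\theta\|^2\le C\min(\|\theta\|^2,L\epsilon^2)+CL\epsilon^2e^{-Lh(\delta)/2}.
\]
\end{lemma}

\begin{proof}
By scaling, take $\epsilon=1$, and put $u=\|\theta\|/\sqrt L$. Whether the block is kept or not, $\|\hat\theta-\theta\|\le\delta\sqrt L+\|z\|$. This settles the case $u\ge1$.

Let $u<1$ and $x=\delta-u>1$. The block is kept only if $\|z\|^2\ge x^2L$. With $X\sim\chi^2_L$ and $\tau=(1-x^{-2})/2$, it follows that
\[
\EE\|\hat\theta-\theta\|^2-\|\theta\|^2\le\EE\big[X\one\{X\ge x^2L\}\big]\le\EE\big[Xe^{\tau(X-x^2L)}\big]=x^2Le^{-Lh(x)/2}.
\]
On $[1,\delta]$ we have $0\le h'\le2\delta$. If $u\le1/L$, then $e^{-Lh(x)/2}\le e^\delta e^{-Lh(\delta)/2}$. If $u>1/L$, then $Le^{-Lh(x)/2}\le Le^{-Lh(\delta-1)/2}\le C/L\le C\|\theta\|^2$.
\end{proof}

\end{document}
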